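# Haar Nuclear Norm Completion at the Optimal Rate without Spatial Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Haar nuclear norm (HNN) of Xu et al. is used to remove clouds from multi-temporal images. Its recovery guarantee, however, assumes independently observed entries and requires order $\mu r n_1^{5/4}\log n_1$ of them. This paper proves exact recovery without any independence among the pixels of one image. The masks of different dates are independent, and may follow any common spatial law that nearly preserves the Gram matrix of each fixed incoherent frame with high probability. A clear fraction of order $\mu r\log n$ divided by the number of dates then suffices, and this order is optimal. The theorem covers clouds of finite range with a sharp bound on their area, Gaussian cloud fields with non-summable correlations, and masks of which only the covariance is known. For independent entries it gives the optimal count $\mu r n_1\log n_1$. It also holds for the ordinary nuclear norm, where it extends the single-logarithm theorems of Hariri and of Yan et al. beyond entrywise sampling.

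**Index Terms**—matrix completion, Haar nuclear norm, cloud removal, dependent sampling.

## I. Introduction

Inpainting seeks an image $\mathcal X_0\in\mathbb R^{M\times N\times S}$ from its values on a set $\Omega$ of observed entries. Xu, Yu, Peng, Cao and Meng [1] proposed the HNN-based matrix completion (HNN-MC) model

$$\min_{\mathcal X}\ \|\mathcal X\|_{\rm HNN}\quad\text{s.t.}\quad \mathscr P_\Omega(\mathcal X)=\mathscr P_\Omega(\mathcal X_0).\tag{1}$$

Here $\mathscr P_\Omega$ keeps the observed entries, and HNN adds the nuclear norms of the four Haar subbands. Each subband is an $n_1\times n_2$ matrix, with $n_1=MN/4$ and $n_2=S$. For $\mu$-incoherent subbands of rank $r$ and $n_1\ge n_2$, their HNN-MC theorem gives exact recovery from order $\mu r n_1^{5/4}\log n_1$ independent observations.

This guarantee has two limitations. Firstly, it is too large by a factor $n_1^{1/4}$. Secondly, it does not apply to clouds, which hide large connected regions and can be correlated across a whole scene. The optimal theorems now known for the ordinary nuclear norm (NN) [2], [3] share the second limitation. The contributions of this paper are as follows.

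(1) Model (1) is shown to be exact under spatially dependent masks, with a single logarithm and standard incoherence only. Spatial independence is replaced by an embedding property of one mask. No finite range or mixing is assumed.

(2) The property is verified for three families of masks, two of which allow long-range dependence. Lower bounds show that the sampling rate and the admissible cloud area have the right order.

(3) A dual certificate is constructed without splitting any mask into independent parts.

**Table I.** Guarantees for $n_1\ge n_2$ at polynomially small failure probability, with $n=n_1+n_2$.

| Result | Norm | Mask | Order of sampling rate |
|---|---|---|---|
| Xu et al. [1] | HNN | independent entries | $\mu r\,n_1^{1/4}\log n/n_2$ |
| Hariri [2]; Yan et al. [3] (square case) | NN | independent entries | $\mu r\log n/n_2$ |
| Theorems 3 and 4 | HNN, NN | any spatial law obeying (5), $k$ bands per date | $k\mu r\log n/n_2$ |

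## II. Related Work

### A. Completion from entrywise samples

Candès and Recht [4] proved exact completion by the NN, and Candès and Tao [5] gave the lower bound $\mu rn\log n$. Building on the golfing scheme of Gross [6], Chen [7] obtained $\mu rn\log^2n$ under standard incoherence. Ding and Chen [8] replaced one logarithm by $\log(2\mu r)$.

In 2026 this factor was removed by Hariri [2], using trace moments, and by Yan et al. [3], using U-statistics. Both proofs expand in individually sampled entries. The optimal NN rate for independent entries is their result and is not claimed here.

HNN can be viewed as a transformed tensor nuclear norm with tubes of length four. The guarantees for tensor nuclear norms in [9], [10] also use entrywise sampling, and they carry a squared logarithm.

### B. Completion from structured samples

Bhojanapalli and Jain [11] treat fixed masks with a spectral gap, under stronger incoherence and with a count quadratic in the rank. Lee et al. [12] consider more general fixed patterns, and Chatterjee [13] studies approximate recovery from them. Hariri [14] determines optimal budgets when the observer may design a correlated pattern. In the present paper the spatial law is not chosen by the observer and need not be known.

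## III. Preliminaries

### A. Matrix notation and tools

The spectral norm is $\|A\|$, row $x$ of $A$ is $A_x$, and $\|A\|_{2,\infty}=\max_x\|A_x\|$. For $\kappa>0$ put

$$\|A\|_\kappa=\max\{\|A\|,\ \|A\|_{2,\infty}/\kappa\}.$$

Note that $\|AB\|_\kappa\le\|A\|_\kappa\|B\|$. The letters $C,c$ denote positive absolute constants.

The matrix Freedman inequality [15] is used in the following form. Let $X_t$ be $d'\times d''$ martingale differences with $\|X_t\|\le\lambda$. Suppose that $\sum_t\mathbb E_{t-1}X_tX_t^T$ and $\sum_t\mathbb E_{t-1}X_t^TX_t$ have norm at most $\sigma^2$. Then, except with probability $(d'+d'')e^{-\Lambda}$,

$$\Big\|\sum_tX_t\Big\|\le\sqrt{2\sigma^2\Lambda}+\lambda\Lambda.\tag{2}$$

Suppose instead that the $X_t$ are adapted and positive semidefinite, with $\|X_t\|\le\lambda$ and $\|\sum_t\mathbb E_{t-1}X_t\|\le m$. Their centered versions satisfy (2) with $\sigma^2=\lambda m$, so with the same probability

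$$\Big\|\sum_tX_t\Big\|\le2m+2\lambda\Lambda.\tag{3}$$

### B. Haar nuclear norm

Write a pixel as $(a,z)$, where $a$ is its $2\times2$ block and $z\in\mathbb Z_2^2$ is its position in the block. Let $\chi_1,\dots,\chi_4$ be the characters of $\mathbb Z_2^2$. The subbands and the norm of [1] are

$$B_i(a,b)=\frac12\sum_z\chi_i(z)\mathcal X(a,z,b),\qquad\|\mathcal X\|_{\rm HNN}=\sum_{i=1}^4\|B_i\|_*.$$

In analogy with the block circulant representation of Kilmer and Martin [16], let $\mathscr C(\mathcal X)$ be the $4n_1\times4n_2$ matrix with entry $\frac12\mathcal X(a,z+z',b)$ in row $(a,z)$ and column $(b,z')$. The vectors $h_i=\chi_i/2$ are orthonormal, and Fourier inversion gives

$$\mathscr C(\mathcal X)=\sum_iB_i\otimes h_ih_i^T,\qquad\|\mathscr C(\mathcal X)\|_*=\|\mathcal X\|_{\rm HNN}.\tag{4}$$

## IV. Cloud Model

### A. Motivation

Acquisitions made weeks apart may reasonably be modeled as having independent weather. The pixels and bands of one acquisition cannot. Some spatial condition is still needed. Even if the spatial subspace were known, a band could be restored only if its clear pixels determined every vector of that subspace. Definition 2 is a quantitative form of this requirement.

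### B. Weights and embeddings

**Definition 1 (Cloud Model).** Partition the bands into *dates* of at most $k$ bands. The set $\Omega$ follows a *cloud model of rate $p$* if each band $b$ has a random diagonal matrix $R_b$, indexed by pixels, such that:

1. $R_b$ vanishes at the pixels hidden in band $b$, $0\preceq R_b\preceq I/p$, and $\mathbb ER_b=I$;
2. the families $(R_b)_{b\in\beta}$ belonging to the dates $\beta$ are mutually independent;
3. all $R_b$ have the same law.

Dependence within a date is unrestricted. If pixel $x$ is clear with probability $p_x\ge p$, the natural weight is $\mathbf 1\{x\text{ clear}\}/p_x$. The weights serve only in the analysis.

Fix $\varepsilon=10^{-8}$ throughout.

**Definition 2 (Embedding).** A random weight matrix $R$ is a *$(\kappa,m,\delta_0)$-embedding* if every fixed $A$ with $m$ columns and $\|A\|_\kappa\le1$ satisfies

$$\mathbb P\big(\|A^TRA-A^TA\|>\varepsilon\big)\le\delta_0.\tag{5}$$

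Padding with zeros extends (5) to matrices with fewer columns.

## V. Theory of Recovery Guarantee

Suppose that each subband of the fixed image $\mathcal X_0$ has rank at most $r$ and compact singular value decomposition (SVD) $U_i\Sigma_iV_i^T$. The incoherence conditions, with $\mu\ge1$, are those of the HNN-MC theorem in [1]:

$$\|U_i\|_{2,\infty}^2\le\frac{\mu r}{n_1},\qquad\|V_i\|_{2,\infty}^2\le\frac{\mu r}{n_2},\qquad i=1,\dots,4.\tag{6}$$

Let $n=n_1+n_2$ and $0<\delta\le1/2$.

**Theorem 3 (HNN-MC under Clouds).** *Let $\mathcal X_0$ obey (6). Let $\Omega$ follow a cloud model of rate $p$ whose weight is a $(\kappa,4r+1,\delta/(8n_2))$-embedding for $\kappa=\varepsilon^{-1}\sqrt{\mu r/n_1}$. Then $\mathcal X_0$ is the unique solution of (1) with probability at least $1-\delta$, provided that*

$$p\ge C\,\frac{k\mu r}{n_2}\log\frac n\delta.\tag{7}$$

This follows from a statement about the ordinary NN, in which columns play the role of bands.

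**Theorem 4 (Matrix Form).** *Let $L=U\Sigma V^T$ be the compact SVD of a $d_1\times d_2$ matrix of rank $q\ge1$, and let $v_b^T$ be row $b$ of $V$. Suppose that the columns are partitioned into dates and have weights satisfying items 1 and 2 of Definition 1. Suppose that these weights have at most four different laws, each a $(\kappa,q+1,\delta/(2d_2))$-embedding. Put*

$$d=d_1+d_2,\qquad\Lambda=\log(20d^2/\delta),\qquad\tau=\max_\beta\sum_{b\in\beta}\|v_b\|^2.$$

*Then, with probability at least $1-\delta$, $L$ is the unique matrix of least nuclear norm with the observed entries, provided that*

$$\|U\|_{2,\infty}\le\varepsilon\kappa,\qquad\tau\Lambda\le\varepsilon^2p.\tag{8}$$

The next result gives conditions that can be checked on the mask law.

**Corollary 5 (Three Cloud Families).** *Assume (6) and (7). Suppose that the dates are independent, all bands have the same mask law, and each pixel is clear with probability at least $p$. Then (1) recovers $\mathcal X_0$ with probability at least $1-\delta$ in each of the following cases.*

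*(a) There is a graph on the pixels, with all degrees less than $\ell$, such that in any set of pairwise nonadjacent pixels the events of being clear are mutually independent, and*

$$\ell\le\frac{c\,p\,n_1}{\mu r\log(n_2/\delta)}.$$

*(b) Pixel $x$ is clear when $g_x\ge h$, where $\mathbb P(g_x\ge h)=p$ and $g$ is a centered Gaussian field with unit variances. The fields of different dates are independent, and their common covariance $\Gamma$ satisfies*

$$\|\Gamma\|\le\frac{c\,p^4n_1}{\mu r\log(n_2/\delta)}.$$

*(c) The law is arbitrary, and the covariance matrix $\Gamma$ of the clear-pixel indicators satisfies*

$$\|\Gamma\|\le\frac{c\,\delta\,p^2n_1}{\mu r^2n_2}.$$

Take $\ell=k=1$, $n_1\ge n_2$ and $\delta=n^{-10}$ in (a). Then $C\mu rn_1\log n$ expected observations suffice, which removes the factor $n_1^{1/4}$ from [1]. More generally, dependence over as many as $kn_1/n_2$ pixels changes only the constant in (7).

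In (b), correlations bounded by $(1+|x-y|)^{-\alpha}$ with $0<\alpha<2$ give $\|\Gamma\|=O_\alpha(n_1^{1-\alpha/2})$. Every power-law decay is therefore admissible for large scenes.

In (c), fix $p,\mu,r,k,\delta$ and take $n_2$ of order $\log n_1$. The condition becomes $\|\Gamma\|\lesssim n_1/\log n_1$, while every mask law has $\|\Gamma\|\le n_1$.

**Theorem 6 (Lower Bounds).** *Let $t_i=n_i/(\mu r)$ be integers for $i=1,2$, and let $p\le1/2$. Suppose that some procedure recovers every image obeying (6) with probability at least $1-\delta$.*

*(a) Suppose that the dates are independent, each has $k$ bands sharing one mask, $k$ divides $t_2$, and each pixel is clear with probability $p$. Then, whatever the spatial law,*

$$p\ge\frac{k\mu r}{2n_2}\log\frac1{2\delta}.$$

*(b) Suppose that the scene is divided into tiles of $\ell/4$ blocks, where $\ell/4$ divides $t_1$, and that in each band the tiles are clear independently with probability $p$. Then*

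$$p\ge\frac{\ell\mu r}{8n_1}\log\frac1{2\delta}.$$

For $\delta\le n^{-2}$, condition (7) and Corollary 5(a) are thus optimal up to constants. Independent tiles arise from a Gaussian field with $\|\Gamma\|=\ell$, so Corollary 5(b) is also optimal for fixed $p\le1/2$. All proofs are given in the Supplementary Material below.

## VI. Discussion

### A. Idea of the proof

Ordinary golfing [6] divides the observations into independent batches. A general cloud mask admits no such division. Here the column equations of the certificate are solved exactly by weighted least squares. The residual that one half of the dates leaves in the row equations is then cancelled by the other half, as in statistical cross-fitting [17].

The cancellation visits dates at random, in the manner of the randomized Kaczmarz method [18]. It tracks row norms, as Chen [7] does, and measures progress by a hyperbolic cosine potential of the kind used in matrix balancing [19].

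The main new step is Lemma 9. It finds a descent direction bounded in both spectral norm and row norm, however large the residual is. Steps therefore need to contract only in expectation, which avoids a second logarithm.

### B. Scope

The constants are far from practical values. The proof uses both the independence of dates and the common law of the weights. Condition (5) is sufficient and is not claimed to be necessary. The companion theorem of [1] on robust principal component analysis is not treated.

## VII. Conclusion

HNN completion attains the optimal sampling rate without spatial independence. It is enough that a single mask embeds incoherent frames and that there are sufficiently many independent dates. Seasonally varying cloud laws and undetected clouds are natural subjects for further work.

## Supplementary Material

Parts A–D assume the hypotheses of Theorem 4. Put $Q=I-UU^T$, $P_\beta=\sum_{b\in\beta}v_bv_b^T$ and $\delta_0=\delta/(2d_2)$. Then $\sum_\beta P_\beta=I$, $\operatorname{tr}P_\beta\le\tau$, and

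$$\delta_0\le1/d_2\le\tau\le\varepsilon^2p.\tag{9}$$

Item 1 of Definition 1 gives $p\le1$ and $\mathbb ER_{xx}^2\le1/p$.

### A. Estimates for one column

Let $R$ have one of the weight laws, and put $\Xi=R-I$. By (5), the event $\mathcal E=\{\|U^T\Xi U\|\le1/2\}$ has probability at least $1-\delta_0$.

**Lemma 7.** $\mathbb E[\mathbf 1_{\mathcal E}\,\Xi UU^T\Xi]\preceq30\varepsilon^2I$.

*Proof.* Fix a unit vector $z$. The set $J=\{x:|z_x|>\kappa\}$ has at most $\kappa^{-2}$ elements. Let $z'$ be $z$ with its entries in $J$ set to zero. Let $U_J$ be $U$ with its rows outside $J$ set to zero. Then

$$U^T\Xi z=U^T\Xi z'+U_J^TRz-U_J^Tz.$$

By (8), $\|U_J\|_F\le\varepsilon$, so $\|U_J\|_\kappa\le\varepsilon$. Apply (5) to $[U,z']/\sqrt2$ and to $U_J/\varepsilon$. Except with probability $2\delta_0$, this gives $\|U^T\Xi z'\|\le2\varepsilon$ and $\|R^{1/2}U_J\|^2\le2\varepsilon^2$. In that case

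$$\|U^T\Xi z\|\le3\varepsilon+\sqrt2\,\varepsilon\,(z^TRz)^{1/2}.$$

The right side has mean square at most $20\varepsilon^2$. Everywhere on $\mathcal E$ one also has $\|U^T\Xi z\|^2\le(\sqrt{3/(2p)}+1)^2\le5/p$. The exceptional event therefore contributes at most $10\delta_0/p\le10\varepsilon^2$. ∎

On $\mathcal E$ define

$$G=(U^TRU)^{-1},\qquad F=RUG-U,\qquad K=R-RUGU^TR.$$

Off $\mathcal E$ set $F=0$ and $K=0$. Always $U^TF=0$ and $KU=0$.

On $\mathcal E$ one has $\|G\|\le2$ and $K=R^{1/2}\Pi R^{1/2}$, where $\Pi$ projects onto the orthogonal complement of the range of $R^{1/2}U$. In particular $0\preceq K\preceq R$. Since $QRU=Q\Xi U$, on $\mathcal E$

$$F=QRUG=Q\Xi UG,\qquad K=QRQ-Q\Xi UGU^T\Xi Q.$$

These identities, Lemma 7 and (9) yield

$$\mathbb EFF^T\preceq120\varepsilon^2I,\qquad\|F\|^2\le2/p,\qquad\|F_x\|\le(2R_{xx}+1)\varepsilon\kappa,\tag{10}$$

$$(1-61\varepsilon^2)Q\preceq\mathbb EK\preceq Q.\tag{11}$$

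**Lemma 8.** *Fix $A\in\mathbb R^{d_1\times q}$ with $U^TA=0$ and $\|A\|_\kappa\le1$. Put*

$$T=T(A)=\mathbf 1\{\|A^TRA\|\le2\}\,KA.$$

*Then $U^TT=0$, the rows of $T$ vanish where $R$ does, and*

$$\|T\|^2\le\frac2p,\quad\|T\|_\kappa\le\frac2p,\quad\mathbb ETT^T\preceq2I,\quad\mathbb E\|T_x\|^2\le\frac{4\kappa^2}p,\quad\mathbb E\|T\|_F^2\le\frac{\|A\|_F^2}p,\tag{12}$$

$$\|A-\mathbb ET\|_\kappa\le3\varepsilon,\qquad\|A-\mathbb ET\|_F\le3\varepsilon\|A\|_F.\tag{13}$$

*Proof.* Let $\zeta$ be the indicator of $\mathcal E\cap\{\|A^TRA\|\le2\}$. By (5), $\mathbb P(\zeta=0)\le2\delta_0$.

When $\zeta=1$, the factorization of $K$ gives $T^TT\preceq A^TRA/p$ and $TT^T\preceq2R$. Moreover $T=R(A-UB)$, where $B=GU^TRA$ satisfies $\|B\|\le\|G\|^{1/2}\|R^{1/2}A\|\le2$. Hence $\|T_x\|\le2\kappa R_{xx}$. This proves (12).

The diagonal matrix $\Theta=\mathbb E[(1-\zeta)R]$ has norm at most $2\delta_0/p\le2\varepsilon^2$, and

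$$A-\mathbb ET=\Theta A+\mathbb E[\zeta RUB].$$

Each row therefore has norm at most $(2\varepsilon^2+2\varepsilon)\kappa$. Since $QA=A$ and $QT=T$, the same identity gives

$$A-\mathbb ET=\big(Q\Theta+\mathbb E[\zeta\,Q\Xi UGU^T\Xi Q]\big)A.$$

By Lemma 7 the factor in parentheses has norm at most $62\varepsilon^2$. This proves (13). ∎

### B. A potential with bounded descent directions

Put $\phi(t)=\cosh t-1$, $\psi(t)=\phi(t)/t^2$ and $\gamma(t)=\sinh(t)/t$, extended continuously at zero. The function $\psi$ is increasing on $[0,\infty)$. For $Z\in\mathbb R^{d_1\times q}$, with singular values $\sigma_i$ and $s_x=\|Z_x\|/\kappa$, define

$$\Phi_1(Z)=\sum_i\phi(\sigma_i),\qquad\Phi_2(Z)=\kappa^2\sum_x\phi(s_x),\qquad\Phi=\Phi_1+\Phi_2.$$

These functions are invariant under right multiplication by orthogonal matrices. If column $i$ of $Z$ is $\sigma_io_i$ with the $o_i$ orthonormal, then

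$$\Phi_1=\sum_{x,i}Z_{xi}^2\psi(\sigma_i),\qquad\Phi_2=\sum_{x,i}Z_{xi}^2\psi(s_x),\tag{14}$$

$$(\nabla\Phi_1)_{xi}=\gamma(\sigma_i)Z_{xi},\qquad(\nabla\Phi_2)_{xi}=\gamma(s_x)Z_{xi}.$$

In particular $\|Z\|_F^2\le\Phi$. The inequality $0\le\sinh t-t\le\phi(t)$ for $t\ge0$ gives, for every $B$,

$$|\langle\nabla\Phi_1-Z,B\rangle|\le\Phi_1\|B\|,\qquad|\langle\nabla\Phi_2-Z,B\rangle|\le\Phi_2\|B\|_{2,\infty}/\kappa.\tag{15}$$

**Lemma 9 (Bounded Descent).** *If $U^TZ=0$, there is a matrix $A$ with*

$$U^TA=0,\qquad\|A\|_\kappa\le1,\qquad\|A\|_F^2\le\Phi(Z),\qquad\langle\nabla\Phi(Z),A\rangle\ge\Phi(Z)/30.$$

*Proof.* By invariance, assume that $Z$ has the form used in (14), and put $O=[o_1,\dots,o_q]$.

*A direction for $\Phi_1$.* Define $B_{xi}=O_{xi}\mathbf 1\{s_x<\sigma_i\}$. Each nonzero entry equals $Z_{xi}/\sigma_i$ with $\sigma_i>s_x$, so $\|B\|_{2,\infty}\le\kappa$. Set

$$X=BB^T(I+BB^T)^{-1},\qquad A_1=XO\operatorname{diag}\big(\tanh(\sigma_i/2)\big).$$

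Then $\|A_1\|\le1$ and $\|A_1\|_F\le\|Z\|_F/2$. Also $\|A_1\|_{2,\infty}\le\kappa/2$, because $\|B^T(I+BB^T)^{-1}\|\le1/2$.

Let $b_i$ be column $i$ of $B$, and put $\omega_i=\|b_i\|^2=o_i^Tb_i\le1$. Since $BB^T\succeq b_ib_i^T$, monotonicity of the inverse gives $X\succeq b_ib_i^T/(1+\omega_i)$. Hence

$$o_i^TXo_i\ge\omega_i^2/2\ge\tfrac12-(1-\omega_i).$$

Moreover,

$$\sum_i\phi(\sigma_i)(1-\omega_i)=\sum_{x,i:\ s_x\ge\sigma_i}Z_{xi}^2\psi(\sigma_i)\le\Phi_2.$$

As $\sinh t\tanh(t/2)=\phi(t)$, it follows that

$$\langle\nabla\Phi_1,A_1\rangle=\sum_i\phi(\sigma_i)\,o_i^TXo_i\ge\tfrac12\Phi_1-\Phi_2.$$

Since $X\succeq0$, one has $\langle Z,A_1\rangle\ge0$. By (15), $\langle\nabla\Phi_2,A_1\rangle\ge-\Phi_2/2$. Thus

$$\langle\nabla\Phi,A_1\rangle\ge\tfrac12\Phi_1-\tfrac32\Phi_2.\tag{16}$$

*A direction for $\Phi_2$.* Let $m_x=\max\{3,s_x\}$ and

$$(A_2)_{xi}=\frac{m_xZ_{xi}}{m_x^2+\sigma_i^2}=O_{xi}\int_0^\infty m_xe^{-um_x^2}\,\sigma_ie^{-u\sigma_i^2}\,du.$$

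The first expression gives $\|A_2\|_{2,\infty}\le\kappa$ and $\|A_2\|_F\le\|Z\|_F/3$. In the second, each of the two functions of $u$ has squared integral at most $1/2$. Testing against unit vectors and applying Cauchy–Schwarz in $u$ gives $\|A_2\|\le1/2$.

For $s,\sigma\ge0$ and $m=\max\{3,s\}$,

$$\big(\gamma(s)+\gamma(\sigma)\big)\frac m{m^2+\sigma^2}\ge\frac{\psi(s)}3.\tag{17}$$

Indeed, if $\sigma\le m$, the left side is at least $\gamma(s)/(2m)$, whereas $\psi(s)=\gamma(s)\tanh(s/2)/s\le3\gamma(s)/(2m)$. If $\sigma>m$, use that $\sinh(t)/t^3$ increases for $t\ge3$. The left side is then at least

$$\frac{m\sinh\sigma}{2\sigma^3}\ge\frac{\sinh m}{2m^2}\ge\frac{\psi(m)}2\ge\frac{\psi(s)}2.$$

By (14) and (17), $\langle\nabla\Phi,A_2\rangle\ge\Phi_2/3$.

*Combination.* The matrix $A_*=(A_1+6A_2)/7$ has $\|A_*\|_\kappa\le1$ and $\|A_*\|_F^2\le\Phi$. By (16) and the last bound, $\langle\nabla\Phi,A_*\rangle\ge\Phi/14$.

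The matrix $UU^TA_*$ is orthogonal to both $Z$ and $\nabla\Phi_1$, and its rows have norm at most $\varepsilon\kappa$. By (15), its inner product with $\nabla\Phi$ is at most $\varepsilon\Phi$ in absolute value. Hence $A=QA_*/2$ has all the required properties. ∎

**Lemma 10 (One Step).** *Fix $Z$, and let $W$ be random with $\|W\|_\kappa\le1$. Suppose that $\|\mathbb EWW^T\|$, $\|\mathbb EW^TW\|$ and all $\mathbb E\|W_x\|^2/\kappa^2$ are at most $\nu$. Then*

$$\mathbb E\Phi(Z-W)\le(1+\nu)\Phi(Z)-\langle\nabla\Phi(Z),\mathbb EW\rangle+2\,\mathbb E\|W\|_F^2.$$

*Proof.* Write $\hat Z=\begin{pmatrix}0&Z\\Z^T&0\end{pmatrix}$, so that $\operatorname{tr}(e^{\hat Z}-I)=\operatorname{tr}\phi(\hat Z)=2\Phi_1(Z)$. The Golden–Thompson inequality and the bound $e^{-t}\le1-t+t^2$ on $[-1,1]$ give

$$\operatorname{tr}e^{\hat Z-\hat W}\le\operatorname{tr}\big[e^{\hat Z}(I-\hat W+\hat W^2)\big].$$

By the block structure,

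$$\operatorname{tr}(e^{\hat Z}\hat W)=2\langle\nabla\Phi_1,W\rangle,\qquad\operatorname{tr}(e^{\hat Z}\hat W^2)=2\|W\|_F^2+\operatorname{tr}\big(\phi(\hat Z)\hat W^2\big).$$

Taking expectations,

$$\mathbb E\Phi_1(Z-W)\le(1+\nu)\Phi_1-\langle\nabla\Phi_1,\mathbb EW\rangle+\mathbb E\|W\|_F^2.$$

Apply this inequality to the one-row matrices $Z_x/\kappa$ and $W_x/\kappa$, multiply by $\kappa^2$, and sum over $x$. This gives the same bound for $\Phi_2$. ∎

### C. Cancelling a fixed residual

Put $\eta=2\cdot10^4$.

**Lemma 11.** *Fix a set $\mathcal J$ of dates with $\sum_{\beta\in\mathcal J}P_\beta\succeq I/4$. Fix $E\in\mathbb R^{d_1\times q}$ with $U^TE=0$ and $\|E\|_\kappa\le1$. From the weights of these dates and auxiliary randomness, one can construct a matrix $Y$ supported on $\Omega$ such that, except with probability $(2d+1)e^{-\Lambda}$,*

$$U^TY=0,\qquad\|Y\|\le3\eta,\qquad\|YV-E\|_F\le e^{-\Lambda}.$$

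*Proof.* Let $D=|\mathcal J|$. Taking traces gives $D\ge1/(4\tau)\ge64$. Put $t_*=\lfloor D/32\rfloor\ge D/64$. Draw $\beta_0,\dots,\beta_{t_*-1}$ independently and uniformly from $\mathcal J$, independently of the weights.

*Construction.* Start with $Y=0$ and $Z_0=\Lambda E$. Before step $t$, let $\Pi_t$ be the sum of $P_\beta$ over the dates of $\mathcal J$ not yet visited. Halt unless $\Pi_t\succeq I/8$.

Otherwise take $A_t$ from Lemma 9 applied to $Z_t$. For each unvisited column $b$, put

$$w_b=\Pi_t^{-1}v_b,\qquad y_b=T_b(A_t)\,w_b,$$

where $T_b$ is the map of Lemma 8 for the weight $R_b$. If $\beta_t$ was visited before, put $W_t=0$. If not, set column $b$ of $Y$ to $\eta y_b$ for each $b\in\beta_t$, and put

$$W_t=\eta\Lambda\sum_{b\in\beta_t}y_bv_b^T.$$

Let $Z_{t+1}=Z_t-W_t$. At all times $Y$ is supported on $\Omega$, $U^TY=0$, and $Z_t=\Lambda(E-YV)$. In particular $U^TZ_t=0$.

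By (3), $\|\sum_tP_{\beta_t}\|\le1/16+2\tau\Lambda\le1/8$ except with probability $2qe^{-\Lambda}$. This bounds the probability of halting.

*Moments of one step.* Let $\mathbb E_t$ condition on the earlier draws and on the weights of the visited dates. The unvisited dates keep their original law. Summing over unvisited columns,

$$\sum_bw_bv_b^T=I,\qquad\sum_bw_bw_b^T=\Pi_t^{-1}\preceq8I.$$

Every partial sum of $w_bv_b^T$ has norm at most $8$, and $\|w_b\|\le8\|v_b\|$. Put

$$h=\eta\Lambda/D,\qquad\rho=128\eta\Lambda\tau/p\le128\eta\varepsilon^2.$$

Group the columns according to their laws, of which there are at most four. By (13),

$$\mathbb E_tW_t=h(A_t-\Delta_t),\qquad\|\Delta_t\|_\kappa\le96\varepsilon,\qquad\|\Delta_t\|_F\le96\varepsilon\sqrt{\Phi(Z_t)}.$$

Consequently, (15) and $\|Z_t\|_F^2\le\Phi(Z_t)$ give $|\langle\nabla\Phi(Z_t),\Delta_t\rangle|\le288\varepsilon\,\Phi(Z_t)$.

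The same grouping shows that $\Psi=\sum_b\mathbb E_ty_by_b^T$ satisfies $\Psi\preceq8\sum_{\rm laws}\mathbb E_t\,T(A_t)T(A_t)^T$. By (12),

$$\|\Psi\|\le64,\qquad\Psi_{xx}\le128\kappa^2/p,\qquad\operatorname{tr}\Psi\le32\,\Phi(Z_t)/p.\tag{18}$$

For each unvisited date $\beta$, (12) also gives $\sum_{b\in\beta}\|y_b\|^2\le128\tau/p$. The matrix $X_\beta=\sum_{b\in\beta}y_bv_b^T$ therefore satisfies

$$X_\beta X_\beta^T\preceq\tau\sum_{b\in\beta}y_by_b^T,\qquad X_\beta^TX_\beta\preceq\frac{128\tau}pP_\beta,\qquad\|X_\beta\|_\kappa\le\frac{16\tau}p.$$

These bounds are deterministic, so dependence within a date plays no role. Averaging over $\beta_t$ gives

$$\mathbb E_tW_tW_t^T\preceq h\eta\Lambda\tau\,\Psi,\qquad\mathbb E_tW_t^TW_t\preceq h\rho I.$$

Also $\|W_t\|_\kappa\le\rho\le1$. By (18), Lemma 10 applies with $\nu=h\rho$, and $\mathbb E_t\|W_t\|_F^2\le h\rho\,\Phi(Z_t)$. Hence

$$\mathbb E_t\Phi(Z_{t+1})\le\Big[1-h\Big(\frac1{30}-288\varepsilon-3\rho\Big)\Big]\Phi(Z_t)\le e^{-h/60}\Phi(Z_t).$$

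*The final residual.* By (14), $\Phi(Z_0)\le2q\phi(\Lambda)\le e^{2\Lambda}$. Since $ht_*/60\ge5\Lambda$,

$$\mathbb E\big[\Phi(Z_{t_*})\mathbf 1\{\text{no halt}\}\big]\le e^{-3\Lambda}.$$

Markov's inequality gives $\|YV-E\|_F\le\|Z_{t_*}\|_F\le e^{-\Lambda}$, outside a further event of probability $e^{-\Lambda}$.

*The spectral norm.* The matrix $YY^T$ is an adapted sum of positive semidefinite terms of norm at most $128\eta^2\tau/p$. By (18), their conditional means sum to a matrix of norm at most $64\eta^2t_*/D\le2\eta^2$. By (3), $\|Y\|^2\le(4+256\varepsilon^2)\eta^2$ except with probability $2d_1e^{-\Lambda}$. ∎

### D. Proof of Theorem 4

Let $\mathcal E_b,G_b,F_b,K_b$ be the objects of Part A for column $b$. All the events $\mathcal E_b$ hold except with probability $\delta/2$. The estimates in Steps 1–3 do not condition on them.

*Step 1: the initial certificate.* Let $Y^0$ have columns $F_bv_b$. Then $Y^0(Y^0)^T$ is a sum over dates of independent positive semidefinite terms. By (10), each has norm at most $2\tau/p$. Grouping by law shows that the mean of the sum is at most $480\varepsilon^2I$. By (3), $\|Y^0\|\le32\varepsilon$ except with probability $2d_1e^{-\Lambda}$.

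*Step 2: the correction.* Applying (2) to independent random signs shows that some choice of signs has $\|\sum_\beta\pm P_\beta\|\le1/2$. Fix such a choice. It divides the dates into two sets $\mathcal J_1,\mathcal J_2$, each with $\sum P_\beta\succeq I/4$. Put

$$E_j=\sum_{\beta\in\mathcal J_j}\sum_{b\in\beta}F_bv_bv_b^T.$$

Then $Y^0V=E_1+E_2$, $U^TE_j=0$ and $\|E_j\|\le\|Y^0\|$.

Consider row $x$ of $E_j$. By (10) and grouping by law, its mean has norm at most $12\varepsilon\kappa$. It is a sum over dates of independent vectors of norm at most $3\varepsilon\kappa\tau/p$. Their second moments sum to at most

$$\tau\sum_b\mathbb E\big((F_b)_xv_b\big)^2\le36\varepsilon^2\kappa^2\tau/p.$$

By (2) and (8), every row of $E_1$ and $E_2$ has norm at most $13\varepsilon\kappa$, except with probability $2d_1(q+1)e^{-\Lambda}$. Thus $\|E_j\|_\kappa\le32\varepsilon$ outside the exceptional events so far.

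The matrix $E_1$ is independent of the weights in $\mathcal J_2$. Condition on $E_1$. When $\|E_1\|_\kappa\le32\varepsilon$, apply Lemma 11 to $E_1/(32\varepsilon)$ and $\mathcal J_2$, and multiply the result by $32\varepsilon$ to obtain $Y^1$. Construct $Y^2$ from $E_2$ and $\mathcal J_1$ in the same way. The two failure events are combined by a union bound.

Put $Y=Y^0-Y^1-Y^2$. Then

$$U^TY=0,\qquad\|Y\|\le32\varepsilon(1+6\eta)\le\tfrac14,\qquad\|YV\|_F\le e^{-\Lambda}.\tag{19}$$

On $\mathcal E_b$, column $b$ of $UV^T+Y^0$ equals $R_bUG_bv_b$. Hence $UV^T+Y$ is supported on $\Omega$ when all $\mathcal E_b$ hold.

*Step 3: injectivity.* The matrix $\sum_bK_b\otimes v_bv_b^T$ is a sum over dates of independent positive semidefinite terms of norm at most $\tau/p$. By (11), its mean lies between $(1-61\varepsilon^2)Q\otimes I$ and $Q\otimes I$. By (2), it deviates from its mean by at most $2\varepsilon$, except with probability $2d_1qe^{-\Lambda}$. In that case

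$$\sum_b\|K_b^{1/2}Av_b\|^2\ge\tfrac12\|A\|_F^2\qquad\text{whenever }U^TA=0.\tag{20}$$

The total failure probability is at most $\delta/2+10d^2e^{-\Lambda}=\delta$.

*Step 4: optimality.* Assume all the preceding events, and let $H$ vanish on $\Omega$. Write

$$H=UU^TH+AV^T+H_\perp,\qquad A=QHV,\qquad H_\perp=QH(I-VV^T).$$

Since $R_bHe_b=0$ and $K_bU=0$, one has $K_b^{1/2}Av_b=-K_b^{1/2}H_\perp e_b$. By (20) and (9),

$$\|A\|_F\le\sqrt{2/p}\,\|H_\perp\|_F\le\sqrt{2d}\,\|H_\perp\|_*.$$

Because $\langle UV^T+Y,H\rangle=0$, (19) gives

$$|\langle UV^T,H\rangle|=|\langle YV,A\rangle+\langle Y,H_\perp\rangle|\le\tfrac12\|H_\perp\|_*.$$

The subgradient inequality for the nuclear norm now yields

$$\|L+H\|_*-\|L\|_*\ge\langle UV^T,H\rangle+\|H_\perp\|_*\ge\tfrac12\|H_\perp\|_*.$$

If $H_\perp=0$, then $A=0$, so each column of $H$ has the form $Uc_b$. The equation $U^TR_bUc_b=0$ forces $c_b=0$ on $\mathcal E_b$. Every nonzero feasible $H$ therefore increases the norm strictly. ∎

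### E. Proof of Theorem 3

The case $\mathcal X_0=0$ is trivial. Otherwise take $L=\mathscr C(\mathcal X_0)$, with $d_1=4n_1$ and $d_2=4n_2$. By (4), its singular frames are $U=[U_i\otimes h_i]_{i=1}^4$ and $V=[V_i\otimes h_i]_{i=1}^4$. Assign column $(b,z')$ to the date of band $b$. Then (6) gives

$$q\le4r,\qquad\|U\|_{2,\infty}^2\le\mu r/n_1=\varepsilon^2\kappa^2,\qquad\tau\le4k\mu r/n_2.$$

Call an entry of $L$ observed if the corresponding image entry is observed. Give column $(b,z')$ the weight $R_b$ with its pixels permuted by $(a,z)\mapsto(a,z+z')$. These weights have at most four laws, and (5) is invariant under pixel permutations. Condition (7) implies the second inequality of (8).

Theorem 4 now applies. The map $\mathscr C$ is injective and sends feasible images to feasible matrices, so (4) proves the claim. ∎

### F. Proof of Corollary 5

It suffices to verify (5) with $m=4r+1$, $\kappa^2=\varepsilon^{-2}\mu r/n_1$ and $\delta_0=\delta/(8n_2)$. By (7), $m\le5n_2$. Fix $A$ with $\|A\|_\kappa\le1$ and rows $a_x^T$. Put $\xi_x=R_{xx}-1$ and $X=\sum_x\xi_xa_xa_x^T$.

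For independent symmetric matrices $X_j$, [20, Lemma 3.4] states that

$$\mathbb E\operatorname{tr}\exp\sum_jX_j\le\operatorname{tr}\exp\sum_j\log\mathbb Ee^{X_j}.\tag{21}$$

*(a)* Use the natural weights. Following Janson's fractional covering argument [21], select pixels independently with probability $1/\ell$ to form a set $J_0$. Let $J$ consist of the selected pixels that have no selected neighbor. Then $\pi_x=\mathbb P(x\in J)\ge1/(e\ell)$, and Jensen's inequality gives

$$\mathbb E\operatorname{tr}e^{\theta X}\le\mathbb E\operatorname{tr}\exp\Big(\theta\sum_{x\in J}\frac{\xi_x}{\pi_x}a_xa_x^T\Big).$$

Let $|\theta|\le p/(e\ell\kappa^2)$ and $\lambda=e^2\theta^2\ell^2\kappa^2/p$, so that $\lambda\kappa^2\le1$. Given $J$, the summands are independent, centered and of norm at most one. Their second moments are at most $\lambda a_xa_x^T$.

Apply (21) given $J$, using $e^t\le1+t+t^2$ on $[-1,1]$. Then enlarge $J$ to $J_0$ and apply (21) again, using $e^t\le1+2t$ on $[0,1]$. This gives

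$$\mathbb E\operatorname{tr}e^{\theta X}\le\mathbb E\operatorname{tr}\exp\Big(\lambda\sum_{x\in J_0}a_xa_x^T\Big)\le me^{2\lambda/\ell}.$$

Taking $\theta=\pm\varepsilon p/(4e^2\ell\kappa^2)$ yields

$$\mathbb P(\|X\|>\varepsilon)\le2m\exp\Big(-\frac{\varepsilon^2p}{8e^2\ell\kappa^2}\Big)\le\delta_0.$$

*(b)* Let $f_0(t)=\min\{1,(t-h)_+/p\}$. Then $\mathbb Ef_0(g_x)\ge p-p/\sqrt{2\pi}\ge p/2$. Put $f=f_0/\mathbb Ef_0(g_x)$ and $R_{xx}=f(g_x)$. These weights give a cloud model of rate $p/2$, and $|f'|\le2/p^2$.

Let $g'$ be an independent copy of $g$. For a Lipschitz map $\mathcal F$ and a convex function $\varphi$, the Maurey–Pisier inequality [22] states that

$$\mathbb E\varphi\big(\mathcal F(g)-\mathbb E\mathcal F(g)\big)\le\mathbb E\varphi\big(\tfrac\pi2D\mathcal F(g)[g']\big).$$

With $N_x=f'(g_x)a_xa_x^T$, it gives

$$\mathbb E\operatorname{tr}e^{\theta X}\le\mathbb E\operatorname{tr}\exp\Big(\frac{\pi\theta}2\sum_xg'_xN_x\Big).$$

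Given $g$, the sum is a Gaussian matrix series with variance

$$\sum_{x,y}\Gamma_{xy}N_xN_y\preceq\|\Gamma\|\sum_xN_x^2\preceq4\|\Gamma\|\kappa^2p^{-4}I.$$

Writing $g'$ in terms of independent standard normals and using (21) gives $\mathbb E\operatorname{tr}e^{\theta X}\le m\exp(5\theta^2\|\Gamma\|\kappa^2/p^4)$. Hence

$$\mathbb P(\|X\|>\varepsilon)\le2m\exp\Big(-\frac{\varepsilon^2p^4}{20\|\Gamma\|\kappa^2}\Big)\le\delta_0.$$

*(c)* With the natural weights, the covariance of $\xi$ has norm at most $\|\Gamma\|/p^2$. Summing the variances of the entries of $X$ gives

$$\mathbb E\|X\|_F^2\le\frac{\|\Gamma\|}{p^2}\sum_x\|a_x\|^4\le\frac{\|\Gamma\|\kappa^2m}{p^2}\le\varepsilon^2\delta_0.$$

Markov's inequality proves (5). ∎

### G. Proof of Theorem 6

The argument adapts the missed-row example of [5], in the two-point form of [3, Proposition 3].

Let $U$ have $r$ columns that are normalized indicators of disjoint sets of $t_1$ blocks. Define $V$ likewise, with sets of $t_2$ bands. Take all four subbands equal to $UV^T$. The resulting image obeys (6) and is supported on the pixels $(a,0)$. Changing the sign of a row of $U$ or of $V$ preserves (6).

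For (a), let the first column of $V$ be supported on $j=t_2/k$ whole dates. Flip a row of $U$ in the support of its first column. The image changes at one pixel on those dates.

For (b), let the first column of $U$ be supported on $j=4t_1/\ell$ whole tiles. Flip a row of $V$ in the support of its first column. The image changes within those tiles in one band.

In either case the two images give the same data with probability $(1-p)^j\ge e^{-2pj}$. Any procedure errs on one of them with at least half this probability. Thus $2\delta\ge e^{-2pj}$, which gives both bounds. ∎
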